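# Maximum likelihood is as good as the best text GAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GAN searches for the generator whose complete outputs are hardest to tell from data. A language model is trained only to predict the next token. We prove that the second procedure solves the first problem once models are allowed to grow. For every data distribution, at all but $\mathrm{poly}(1/\epsilon)$ scales in a geometric sequence, an average of $O(1/\epsilon^2)$ log-loss minimizers is at most $\epsilon$ more distinguishable than the best autoregressive generator of a given size. Both face the same distinguishers, which read whole documents and are larger than the ensemble. The size overhead is polynomial for each fixed $\epsilon$, the error does not grow with document length, and realizability is not assumed. With overhead polynomial in $1/\epsilon$ as well, a single model competing with a generator of error $\delta$ achieves $2\delta+\epsilon$ against smaller distinguishers and $O(\delta\log(1/\delta))+\epsilon$ against larger ones. Both rates are tight for models that pass next-token tests. If one-way functions exist, the restriction to autoregressive generators is necessary.

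## 1 Introduction

Suppose we are given documents drawn from an unknown distribution $p$ and want a program that writes more of them. Maximum likelihood estimation (MLE) fits a model $q$ by scoring its prediction of each token after a real prefix. The model is never asked to write a document during training.

Generative adversarial networks (GANs) [12] optimize the finished product. A distinguisher compares generated documents with real ones, and the generator tries to leave it no advantage. This objective sees errors that accumulate as the model consumes its own output. Yet text GANs have generally done worse than MLE [10].

Alvarez-Melis, Garg and Kalai [1] proposed an explanation: a successful distinguisher can be converted into a gain in likelihood, so one might as well train a larger model by MLE. Their conversion is efficient for distinguishers that judge one generated token after a real prefix. For distinguishers that judge a whole generated document, as in the GAN objective, it takes exponential time. This leaves open whether a likelihood-trained model of polynomial size can match a GAN on the GAN's own objective.

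### 1.1 Can likelihood win a game that it never plays?

Let $d_s(q)$ be the best advantage of a size-$s$ circuit in distinguishing a whole sample of $q$ from a sample of $p$. The value of the GAN game, for autoregressive generators $G$ of size at most $s_0$, is
$$\mathrm{OPT}(s)=\min_{|G|\le s_0} d_s(G).$$
No method of training such generators can do better, even with unlimited data and perfect optimization.

**Example where likelihood does not give indistinguishability.** Let a document be the output of a pseudorandom generator followed by its seed. A likelihood-trained model writes a nearly uniform first part and then has no valid seed to offer. A small circuit catches it at every polynomial model size (Theorem 5). The best general guarantee one can hope for is therefore a comparison with $\mathrm{OPT}$.

Even that is not obvious. A small fraction of hard documents can dominate the log-loss at every model size, while a GAN is free to ignore them.

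**Maximizing likelihood attains the value of the game.** Let $s_k=R^{2k}s_0$, where $R$ is any sufficiently large polynomial in the document length, the vocabulary size and $1/\epsilon$. Let $q_k$ minimize log-loss at a typical size budget below $s_k/R$, and let $\bar q_k$ average the last $O(1/\epsilon^2)$ of these models. Our main result, Theorem 3, states that for **every** $p$ and all but $O(\epsilon^{-5})$ values of $k$,
$$d_{s_k}(\bar q_k)\le \mathrm{OPT}(s_k)+2\epsilon .$$
The coefficient of $\mathrm{OPT}$ is one. The distinguishers are larger than all the ensemble's members together. This matters because smaller distinguishers can be fooled by memorizing data [4].

**What a single model achieves.** Suppose some generator has distinguishability $\delta$ against circuits somewhat larger than the trained models. We obtain the following guarantees.

| Learner | Distinguishers | Advantage | Size overhead |
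|---|---|---|---|
| One model | smaller than the model | $2\delta+\epsilon$ | fully polynomial |
| One model | larger than the model | $O(\delta\log\frac1\delta)+\epsilon$ | fully polynomial |
| One model, most scales | smaller than the model | $\delta+\epsilon$ | polynomial for fixed $\epsilon$ |
| Ensemble, most scales | larger than the ensemble | $\delta+\epsilon$ | polynomial for fixed $\epsilon$ |

The first and third rows come from one inequality: the excess of the advantage over $\delta+\epsilon$, summed over all the scales, is at most $\delta$.

**Contributions.** This paper:

- proves that next-token training attains the value of the whole-document GAN game, with no assumption on the data;
- bounds the total excess distinguishability along a sequence of growing models; and
- gives matching examples for the single-model rates, and a cryptographic limit on the comparison class.

**Organization.** Section 2 reviews earlier work, and Section 3 illustrates the idea. Section 4 isolates the property of log-loss minimizers that we use. Section 5 treats single models along a sequence of scales, and Section 6 proves the main theorem. Section 7 gives the remaining upper bound and the lower bounds. Section 8 discusses limitations.

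## 2 Related Work

**From distinguishing to predicting.** Yao's hybrid argument [22] turns a whole-document distinguisher into a next-token one by sampling continuations from the current model. Used for boosting, it multiplies the model's size in every round, and the number of rounds grows with the document length. The reduction in [1] avoids this by restricting the distinguishers.

The closest later work is by Cao and Vempala [11]. They show that next-token training of recurrent networks fools distinguishers that inspect $k$ generated tokens. Their networks have size polynomial in $k$, but their bound on running time is exponential in $k$. Our size measure counts all computation, and our distinguishers inspect entire documents and may exceed the model in size. The price is the term $\mathrm{OPT}$, which Theorem 5 shows cannot be dropped.

**Misspecification.** Rohatgi et al. [19] show that log-loss minimization within a fixed class can lose a factor linear in the sequence length, in squared Hellinger distance. We avoid this by enlarging the class. Over convex classes, MLE is known to be robust in Hellinger distance [6], which by itself gives total variation error $O(\sqrt\delta)$. The optimal factor for general agnostic density estimation in total variation is $2$, attained by specially designed estimators [9]. Theorem 2 attains this factor by averaging likelihood maximizers. Distinguishers built from likelihood ratios were studied for GANs in [5].

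**Limits of autoregressive models.** Computational obstacles to left-to-right generation appear in [16, 17, 3], and the distribution in our example is used in [17]. Next-block pseudoentropy characterizes the existence of efficient sequential samplers with small KL error [21, 3]. Our results also apply when every efficient model has large KL error.

**Techniques.** Lemma 1 combines the boosting step of [1] with the "all but a few sizes" argument of Błasiok et al. [8]. Lemma 2 is a computational form of Li's inequality for likelihood maximization over mixtures [15]. Our nested partitions follow the pattern of regularity lemmas [2, 20], with a potential taken from the variational formula for KL divergence [18]. The ensemble argument adapts Blackwell approachability [7].

## 3 Illustration: easy text mixed with hard text

This section is motivation only. Suppose $p=(1-\delta)G+\delta p_1$, where $G$ is a small generator and $p_1$ is arbitrary. Fix an easily recognized set $A$ of documents, and try to improve $q$ by mixing in a little of $G$ conditioned on $A$. If this does not lower the log-loss, then differentiating in the mixture weight gives
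$$\sum_{x\in A}p(x)\frac{G(x)}{q(x)}\le G(A).$$
By Cauchy–Schwarz, the left side is at least $(1-\delta)G(A)^2/q(A)$. Hence
$$q(A)\ge(1-\delta)G(A)\ge p(A)-\delta .$$

To compute the mixture token by token, one samples continuations from $G$, but never from $q$. The modification therefore *adds* a fixed amount to the size of $q$. Since the optimal log-loss is bounded, such additions can help noticeably at only a few sizes.

Two difficulties remain. In general $G$ only resembles $p$ computationally, and no part of it need lie under $p$. Also, $A$ may be too complex to add to $q$. Sections 5 and 6 deal with these in turn.

## 4 Log-loss minimizers are stable

A document is $x=(x_0,x_1,\dots,x_N)$. Here $x_0$ is a possibly empty prompt of at most $N$ tokens, and $x_1,\dots,x_N$ come from a vocabulary of size $n\ge2$. The data distribution $p$ is arbitrary. Logarithms are natural, and $z_+=\max\{z,0\}$.

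A *model* $q$ is a Boolean circuit that reads $x$. For each position $j\ge1$ and token $w$, it outputs a weight in $\{1,\dots,2^b\}$ that depends only on $x_{<j}$. Normalizing the weights gives $q(w\mid x_{<j})$. Drawing the prompt from $p$ makes $q$ a distribution on documents. Its size $|q|$ counts gates of fan-in two, with constants and negations free.

A *generator* $G$ is defined in the same way, except that some of the weights at a position may be zero. Text GANs such as SeqGAN [23] have this form. For a prefix $u$, the ratio $G(u)/q(u)$ is a product of ratios of next-token probabilities, so it can be computed exactly from the weights.

An event has size $s$ if a circuit with at most $s$ gates decides it. Define
$$d_s(q)=\max_{A\text{ of size }s}\big(p(A)-q(A)\big).$$
These events are closed under complement, and real-valued distinguishers reduce to them by thresholding. Total variation distance is denoted $\mathrm{TV}$.

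**Parameters.** Fix $\epsilon\in(0,1)$ and an integer $C\ge1$. The main theorem uses $C=1$. Let $\eta$ be the largest power of two that is at most $\epsilon/48$, and put
$$\beta=\eta^2/4,\qquad \gamma=\beta^2/(16N).$$
Take any precision $b$ with $2^b\ge 8N^2n/\beta^2$. Below, $\mathrm{poly}$ denotes a universal polynomial in $N,n,b,C,1/\epsilon$, which may change between occurrences.

A *test* is a circuit that receives $j$, a prefix $x_{\le j}$, and the weights output by $q$ at positions $1,\dots,j$. It returns $g(x_{\le j})\in[0,1]$, a multiple of $2^{-b}$. Write $\bar g(u)=\sum_w q(w\mid u)g(uw)$ and
$$\mathrm{adv}(g)=\sum_{j=1}^N \mathbb E_p\big[\bar g(x_{<j})-g(x_{\le j})\big].$$
This is the next-token advantage of [1], summed over positions, for a test that may read the model's predictions. Call $q$ **$t$-stable** if $|\mathrm{adv}(g)|\le\beta$ for all tests of size at most $t$.

Let $L(q)=-\sum_j\mathbb E_p\log q(x_j\mid x_{<j})$, and let $L^*(S)$ be its minimum over models of size at most $S$. A *near-minimizer at budget $S$* is a model with $|q|\le S$ and $L(q)\le L^*(S)+\gamma$.

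**Lemma 1.** *For every $t\ge1$, at all but $t\cdot\mathrm{poly}$ budgets $S$, every near-minimizer is $t$-stable.*

*Proof.* Suppose a near-minimizer $q$ fails a size-$t$ test $g$. Let $\theta=\pm\beta/(2N)$ have the sign of $\mathrm{adv}(g)$, and set
$$q'(w\mid u)=q(w\mid u)\big(1+\theta(\bar g(u)-g(uw))\big).$$
These probabilities are positive and sum to one. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$L(q)-L(q')\ge\theta\,\mathrm{adv}(g)-N\theta^2\ge4\gamma .$$
Use the weights $\lceil2^bq'(w\mid u)\rceil$. This lowers each probability by a factor of at most $1+n2^{-b}$, so it raises the loss by at most $Nn2^{-b}\le2\gamma$.

The resulting model uses one copy of $q$, at most $Nn$ copies of $g$, and polynomially many other gates. Thus $L^*(S)-L^*(S+\Delta)\ge\gamma$ for a fixed $\Delta=t\cdot\mathrm{poly}$. The function $L^*$ is nonnegative and nonincreasing, and the uniform model gives $L^*(0)\le N\log n$. These differences therefore sum over $S$ to at most $\Delta N\log n$. At most $\Delta N\log n/\gamma$ of them can reach $\gamma$. ∎

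The next lemma makes the mixture inequality of Section 3 rigorous. The stability it requires does not depend on $|q|$.

**Lemma 2.** *Let $v$ map documents to multiples of $\eta$ in $[0,C]$. Suppose $v$ and a generator $G$ have size at most $\sigma$, where $\sigma\ge1$. If $q$ is $(\sigma\cdot\mathrm{poly})$-stable, then*
$$\mathbb E_p\min\Big\{\frac1\eta,\ v(x)\frac{G(x)}{q(x)}\Big\}\le\mathbb E_G[v]+\eta .$$

*Proof.* Let $U(u)$ be $\eta/4$ plus the expected value of $v$ when $G$ completes the prefix $u$. Then $U(u)G(u)/q(u)$ is a martingale under $q$. Put
$$g(u)=\min\{1,\ \eta\,U(u)G(u)/q(u)\}.$$
Concavity gives $\bar g(u)\le g(u)$ for every prefix. Telescoping, and using $G(x_0)/q(x_0)=1$, we obtain
$$-\mathrm{adv}(g)\ge\mathbb E_p[g(x)-g(x_0)]\ge\eta\,\mathbb E_p\min\{1/\eta,\,vG/q\}-\eta\big(\mathbb E_G[v]+\eta/4\big).\tag{1}$$

We now approximate $g$ by a test. Estimate $U(u)$ by averaging over polynomially many completions from $G$, sampled with polynomially many random bits. There are $2^{\mathrm{poly}}$ prefixes. By Hoeffding's inequality and a union bound, some fixed choice of these bits gives error at most $\eta\beta/(8N)$ on all of them.

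As $U\ge\eta/4$, the relative error is at most $\beta/(2N)$, which changes $g$ by at most the same amount. After rounding, we have a test of size $\sigma\cdot\mathrm{poly}$ within $\beta/N$ of $g$ everywhere. Stability now gives $|\mathrm{adv}(g)|\le3\beta$. Substitute this in (1) and use $3\beta/\eta=3\eta/4$. ∎

## 5 The total excess distinguishability is bounded

Fix a sufficiently large $M=\mathrm{poly}$. A **ladder** consists of sizes $1\le s_0<s_1<\cdots$ and models $q_1,q_2,\dots$ such that
$$s_k\ge Ms_{k-1},\qquad |q_k|\le s_k,\qquad q_k\text{ is }Ms_{k-1}\text{-stable}.$$
The models may be trained independently of one another.

Fix $K\ge1$, $\delta\in[0,1]$ and a generator $G$ with $|G|\le s_0$. Assume that
$$p(A)\le C\,G(A)+\delta\quad\text{for every event $A$ of size }Ms_K,\tag{2}$$
and put $\Lambda=\delta+\log C$.

For $C=1$, condition (2) says that $d_{Ms_K}(G)\le\delta$. Larger $C$ covers reranking. Any rule for selecting one of $C$ samples from $G$, efficient or not, produces a distribution $G'\le CG$. So (2) holds with $\delta=d_{Ms_K}(G')$.

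The next lemma constructs reweightings $\mu_kG$ that track the part of $p$ explained by $G$. Each $q_k$ either covers this part, or exposes enough about $p$ to increase a bounded potential.

**Lemma 3.** *Given a ladder satisfying (2), let $B_k$ be any events of size $s_{k-1}$, for $1\le k\le K$. There are successively finer partitions $\mathcal P_0,\dots,\mathcal P_K$ of the documents, with $B_k$ a union of cells of $\mathcal P_k$. There are also $\mathcal P_k$-measurable functions $0\le\mu_k\le C$ and (for $k\ge1$) $0\le h_k\le e\mu_{k-1}$, and numbers $\Phi_0\le\dots\le\Phi_K\le\Phi_0+\Lambda$, such that:*

1. *$\mathbb E_G\mu_k\le1$, and $p(A)\le\mathbb E_G[\mu_k\mathbf 1_A]+\delta$ for every union $A$ of cells of $\mathcal P_k$.*
2. *$\mathbb E_G[h_k\mathbf 1_A]\le q_k(A)+3\eta$ for every event $A$, of any size.*
3. *$\mathbb E_G|\mu_j-\mu_i|\le2\sqrt{\Phi_j-\Phi_i}$ for $i\le j$.*
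4. *$\mathbb E_G[f(\mu_k-h_k)]\le\Phi_k-\Phi_{k-1}+3\eta$ whenever $f=\mathbf 1_{B_k}$, or $f$ is $\mathcal P_{k-1}$-measurable with values in $[0,1]$.*

*Proof.* Write $\lceil\cdot\rceil_\eta$ and $\lfloor\cdot\rfloor_\eta$ for rounding to multiples of $\eta$. Let $\mathcal P_0$ have one cell. On a cell $c$ of $\mathcal P_k$, put $\mu_k=\min\{C,p(c)/G(c)\}$, with $\mu_k=C$ if $G(c)=0$. Define
$$y_k(x)=\Big\lfloor\min\Big\{\frac1\eta,\ \lceil\mu_{k-1}(x)\rceil_\eta\frac{G(x)}{q_k(x)}\Big\}\Big\rfloor_\eta .$$
Obtain $\mathcal P_k$ by splitting the cells of $\mathcal P_{k-1}$ according to $\mathbf 1_{B_k}$ and $y_k$. Finally, set
$$h_k=\mu_{k-1}e^{1-y_k},\qquad \Phi_k=\mathbb E_p\log\mu_k-\mathbb E_G\mu_k .$$
The potential is finite because $\mu_k>0$ on the support of $p$.

*Circuit sizes.* A cell of $\mathcal P_k$ is named by the bits of $(\mathbf 1_{B_i},y_i)_{i\le k}$. There are at most $(4/\eta^2)^k\le s_k$ such bit strings, provided $M\ge4/\eta^2$. Any map from names to multiples of $\eta$ in $[0,C]$ therefore has a lookup table of size $s_k\cdot\mathrm{poly}$.

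Extending a name from step $k-1$ to step $k$ requires the table for $\lceil\mu_{k-1}\rceil_\eta$, the circuits for $B_k$, $G$ and $q_k$, and exact arithmetic. This costs $s_k\cdot\mathrm{poly}$ gates. The sizes grow geometrically, so every $\mathcal P_k$-measurable function with such values has size $s_k\cdot\mathrm{poly}$, where the polynomial is independent of $k$ and $M$.

We can thus choose $M$ so that (2) applies to all unions of cells. We also choose it so that Lemma 2 applies to $q_k$ and any such $\mathcal P_{k-1}$-measurable function, possibly multiplied by $\mathbf 1_{B_k}$.

*Part 1.* On each cell, $\mu_kG(c)=\min\{p(c),CG(c)\}$. This gives the first claim. For the second, apply (2) to the union of the cells $c\subseteq A$ with $p(c)>CG(c)$.

*Part 2.* We use $ze^{1-z}\le1$. If $y_k(x)<1/\eta$, then
$$G(x)h_k(x)\le q_k(x)(y_k+\eta)e^{1-y_k}\le e^\eta q_k(x).$$
If $y_k(x)=1/\eta$, then $h_k(x)\le\eta\mu_{k-1}(x)$. Sum over $A$, using $e^\eta\le1+2\eta$ and $\mathbb E_G\mu_{k-1}\le1$.

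*The potential and part 3.* Let $D(m,r)=m\log(m/r)-m+r$, with $D(0,r)=r$. From $\log z\le z-1$ at $z=\sqrt{r/m}$, we get $D(m,r)\ge(\sqrt m-\sqrt r)^2$.

For $i\le j$ and $c\in\mathcal P_j$, put $m_c=\mu_jG(c)$ and $r_c=\mu_iG(c)$. Note that $m_c>0$ implies $r_c>0$. We always have $p(c)\ge m_c$, and strict inequality forces $\mu_j=C\ge\mu_i$ on $c$. Therefore
$$\Phi_j-\Phi_i=\sum_c\Big(p(c)\log\frac{\mu_j}{\mu_i}-m_c+r_c\Big)\ge\sum_cD(m_c,r_c)\ge0.\tag{3}$$
Since $\sum_c(\sqrt{m_c}+\sqrt{r_c})^2\le4$, part 3 follows by Cauchy–Schwarz. Also $\Phi_0=-1$, while part 1 gives $\Phi_K\le\log C-(1-\delta)$. Hence $\Phi_K-\Phi_0\le\Lambda$.

*Part 4.* Let $v=\lceil f\lceil\mu_{k-1}\rceil_\eta\rceil_\eta$. Then $v\le f\mu_{k-1}+2\eta$ and $fy_k\le\min\{1/\eta,vG/q_k\}$. The function $fy_k$ is nonnegative and constant on each cell $c$ of $\mathcal P_k$, where $\mu_kG(c)\le p(c)$. Lemma 2 thus gives
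$$\mathbb E_G[f\mu_ky_k]\le\mathbb E_p[fy_k]\le\mathbb E_G[f\mu_{k-1}]+3\eta.\tag{4}$$
Take $i=k-1$ and $j=k$ in the definitions of $m_c$ and $r_c$. The inequality $D(m_c,r_ce^{1-y_k})\ge0$ rearranges to
$$m_c-r_ce^{1-y_k}\le D(m_c,r_c)+m_cy_k-r_c .$$
Multiply by the value of $f$ on $c$, sum over cells, and apply (3) and (4). ∎

**Theorem 1.** *Every ladder satisfying (2) obeys*
$$\sum_{k=1}^K\big(d_{s_{k-1}}(q_k)-\delta-\epsilon\big)_+\le\delta+\log C .$$

*Proof.* Let $B_k$ attain $d_{s_{k-1}}(q_k)$. Parts 1, 4 and 2 of Lemma 3, in that order, give
$$p(B_k)\le\delta+\mathbb E_G[\mu_k\mathbf 1_{B_k}]\le\delta+q_k(B_k)+(\Phi_k-\Phi_{k-1})+6\eta .$$
The increments are nonnegative and sum to at most $\Lambda$, and $6\eta\le\epsilon$. ∎

For $K=C=1$, this says that $d_{s_0}(q_1)\le2\delta+\epsilon$. By Lemma 1, budgets of order $s_0\cdot\mathrm{poly}$ suffice for $q_1$.

## 6 Ensembles attain the value of the GAN game

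A model $q_k$ may make errors that only circuits as large as $q_k$ can see. Those errors are visible at the next scale, however, and part 4 of Lemma 3 stops later models from repeating them systematically. Averaging therefore cancels them.

Put $J=\lceil144C/\epsilon^2\rceil$. For $k\ge J$, define
$$\bar q_k=\frac1J\sum_{i=k-J+1}^kq_i .$$
To sample from $\bar q_k$, choose one member at random and let it write the document.

**Theorem 2.** *For every ladder satisfying (2):*

*(a) $d_{s_k}(\bar q_k)\le\delta+\epsilon$ for all but at most $16J\Lambda/\epsilon^2$ of the indices $J\le k<K$.*

*(b) If $C=1$, then $\mathrm{TV}(\bar q_k,G)\le\delta+\epsilon$ for every $J\le k\le K$.*

*Proof.* Apply Lemma 3 with $B_{k+1}$ attaining $d_{s_k}(\bar q_k)$ for $J\le k<K$, and with the other events empty. Fix $k$, and put $Z_{k-J}=0$ and $Z_i=Z_{i-1}+\mu_i-h_i$ for $k-J<i\le k$.

Let $\lambda=3\sqrt{CJ}$. Define $\psi$ by $\psi(0)=0$ and $\psi'(z)=\min\{1,z_+/\lambda\}$. Then
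$$z_+\le\psi(z)+\frac\lambda2,\qquad\psi(z+z')\le\psi(z)+\psi'(z)z'+\frac{(z')^2}{2\lambda}.$$
The function $\psi'(Z_{i-1})$ is $\mathcal P_{i-1}$-measurable with values in $[0,1]$, so part 4 applies to it. Moreover,
$$\mathbb E_G(\mu_i-h_i)^2\le\mathbb E_G\mu_i^2+\mathbb E_Gh_i^2\le(1+e^2)C\le9C .$$
Summing over the $J$ steps yields
$$\mathbb E_G(Z_k)_+\le\Lambda+3\eta J+\frac{9CJ}{2\lambda}+\frac\lambda2=\Lambda+3\eta J+3\sqrt{CJ}.$$
Let $\bar\mu_k$ be the average of $\mu_{k-J+1},\dots,\mu_k$. Divide by $J$, and use part 2 and $\Lambda\le C$. For **every** event $A$, we obtain
$$\mathbb E_G[\bar\mu_k\mathbf 1_A]\le\bar q_k(A)+6\eta+\frac\Lambda J+3\sqrt{\frac CJ}\le\bar q_k(A)+\frac\epsilon2.\tag{5}$$

For (b), we have $\bar\mu_k\le1$ and, by part 1, $\mathbb E_G\bar\mu_k\ge1-\delta$. So $G(A)\le\mathbb E_G[\bar\mu_k\mathbf 1_A]+\delta$ for every $A$, and (5) gives the claim.

For (a), write $B=B_{k+1}$. Parts 1 and 3, together with (5), give
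$$p(B)\le\delta+\mathbb E_G[\mu_{k+1}\mathbf 1_B]\le\delta+\bar q_k(B)+\frac\epsilon2+2\sqrt{\Phi_{k+1}-\Phi_{k-J+1}} .$$
The claim holds unless $\Phi_{k+1}-\Phi_{k-J+1}>\epsilon^2/16$. These differences sum over $k$ to at most $J\Lambda$, which bounds the number of exceptions. ∎

Part (b) has no exceptional scales. Taking $\delta=\mathrm{TV}(p,G)$, it implies
$$\mathrm{TV}(p,\bar q_k)\le2\min_{|G|\le s_0}\mathrm{TV}(p,G)+\epsilon .$$

We now remove assumption (2) and put the same distinguishers on both sides. Set $C=1$. For an integer $R\ge M$, let $s_k=R^{2k}s_0$. Call a budget $S\in\{1,\dots,Rs_{k-1}\}$ *good for $k$* if all its near-minimizers are $Ms_{k-1}$-stable. By Lemma 1, all but a fraction $\mathrm{poly}/R$ of these budgets are good.

> **Algorithm 1: Ensemble of likelihood maximizers.**
> **Input:** a corpus drawn independently from $p$, base size $s_0$, ratio $R$, number of scales $K$.
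> 1. Draw $k$ uniformly from $\{J,\dots,K\}$.
> 2. For $i=k-J+1,\dots,k$, draw $S_i$ uniformly from $\{1,\dots,Rs_{i-1}\}$. Let $q_i$ minimize empirical log-loss among models of size at most $S_i$.
> 3. **Output** $\bar q_k$.

**Theorem 3 (main theorem).** *Let $p$ be any distribution, and let $s_0\ge1$ and $R\ge M$. For each $k\ge1$, let $q_k$ be any near-minimizer at any budget that is good for $k$.*

*(a) For all but $O(\epsilon^{-5})$ indices $k\ge J$,*
$$d_{s_k}(\bar q_k)\le\min_{|G|\le s_0}d_{s_k}(G)+2\epsilon .$$
*The members of $\bar q_k$ have total size at most $2s_k/R$.*

*(b) For all but $O(\epsilon^{-2})$ indices $k\ge0$, we have $d_{s_k}(q_{k+1})\le\mathrm{OPT}(s_k)+3\epsilon$.*

*(c) For a suitable $K=O(\epsilon^{-6})$, any $R\ge\mathrm{poly}$, and a corpus of $s_K^2\cdot\mathrm{poly}$ documents, the output of Algorithm 1 satisfies the inequality in (a) with probability at least $1-\epsilon$.*

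*The implied constants are absolute.*

*Proof.* The models form a ladder. The size bound follows from $\sum_{i\le k}Rs_{i-1}\le2s_k/R$.

The sequence $\mathrm{OPT}(s_k)$ is nondecreasing and lies in $[0,1]$. Split the indices into at most $1+1/\epsilon$ intervals on which $\lfloor\mathrm{OPT}(s_k)/\epsilon\rfloor$ is constant. Consider one interval, with last index $\ell$. For the infinite interval, use an arbitrary finite truncation, since the counts below do not depend on $\ell$.

Let $G$ attain $\delta=\mathrm{OPT}(s_\ell)$. Since $Ms_{\ell-1}\le s_\ell$, condition (2) holds with $\ell-1$ in place of $K$, and $\Lambda\le1$. Throughout the interval, $\delta\le\mathrm{OPT}(s_k)+\epsilon$. Discard the last two indices of the interval. Among the rest, Theorem 2 gives (a) with at most $16J/\epsilon^2=O(\epsilon^{-4})$ exceptions. At most $1/\epsilon$ terms in Theorem 1 exceed $\epsilon$, which gives (b) with at most $1/\epsilon$ exceptions. Summing over the intervals proves both claims.

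For (c), imagine drawing budgets and training models for all $i\le K$ before choosing $k$. For large enough $R$, all these budgets are good with probability at least $1-\epsilon/3$.

There are at most $2^{s_K^2\cdot\mathrm{poly}}$ models of size at most $s_K$, and each has loss at most $N\log(n2^b)$ on every document. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/3$ all their empirical losses are within $\gamma/2$ of their true losses. Every $q_i$ is then a near-minimizer. Extend the sequence beyond $K$ and apply (a). The independent index $k$ is exceptional with probability at most $\epsilon/3$. ∎

## 7 Single models and lower bounds

A single model also withstands distinguishers larger than itself, at the cost of a logarithm.

**Theorem 4.** *Let $G$ be a generator and let $q$ be $(|G|+M)$-stable. Put $\delta=d_{|G|+|q|+M}(G)$ and $\alpha=36(\delta+\beta)$. If $\alpha\le1$, then*
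$$\mathrm{TV}(q,G)\le\alpha\log(e/\alpha).$$
*In particular, $d_s(q)\le d_s(G)+\alpha\log(e/\alpha)$ for every $s$.*

Appendix A contains the proof. For the lower bounds, take binary tokens, empty prompts and $b=N$. Let $N\to\infty$ with the other parameters fixed.

**Theorem 5.**

*(a) Let $\delta\in[0,1)$ and $\rho=((1-\delta)/C)^{1/K}$. There are $p$, $G$ and a ladder of $K$ polynomial-size models satisfying (2) such that, for every $k\le K$,*
$$d_{s_{k-1}}(q_k)\ge\delta+(1-\delta)(1-\rho)-o(1).$$

*(b) Let $\delta=4^{-K}$, and let $t$ be any polynomial in $N$. There is a $p$ within total variation $\delta$ of the uniform generator, and a $t$-stable model of polynomial size, against which a polynomial-size distinguisher has advantage at least $(K-7)\delta/6-o(1)$.*

*(c) Assume that one-way functions secure against polynomial-size circuits exist. There is a $p$ that is exactly samplable in polynomial time, and a polynomial-time distinguisher that has advantage at least $1-\epsilon$, for large $N$, against every polynomial-size family of $2M$-stable models.*

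Appendix B contains the proof. For $K=C=1$, part (a) gives $2\delta-\delta^2$, so the factor $2$ at one scale is optimal for stable models. As $K$ grows, the total excess over $\delta$ approaches $(1-\delta)\log(C/(1-\delta))$, which matches Theorem 1 as $\delta\to0$. Part (b) shows that the logarithm in Theorem 4 is necessary, so Theorem 2(b) would fail without averaging. Part (c) rules out a comparison with generators that keep arbitrary latent noise. By Lemma 1, it applies to exact log-loss minimizers at all but polynomially many budgets.

## 8 Discussion and conclusions

The thesis of [1] holds for the whole-document objective in the following sense. Whatever distinguishability adversarial training could reach with an autoregressive generator, larger likelihood-trained models also reach at most scales. When the generator may keep latent noise, the thesis fails under a standard cryptographic assumption.

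The results have three limitations.

First, they compare objectives and do not show that minimizing log-loss is computationally easy. Global minimization is more than we need, though. Given an oracle that finds a failed test whenever one exists, repeating the step in Lemma 1 produces a stable model in polynomially many rounds, as in [1].

Second, the exponent of the overhead in Theorem 3 depends on $\epsilon$. Theorem 5(a) shows that an argument from stability alone needs a number of scales that grows as $\epsilon\to0$. Parts (a) and (b) of that theorem concern stable models, and we do not know whether exact minimizers can behave as badly.

Third, the guarantee is relative. It says little when every generator of size $s_0$ is easy to detect.

## Broader Impact

This work is theoretical, and its polynomials are too large to guide the choice of a training budget. It identifies latent noise as one place where adversarial generation can retain a real advantage. Indistinguishability from a corpus does not imply that generated text is truthful or safe.

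## Appendix A. Proof of Theorem 4

Let $Y_j=G(x_{\le j})/q(x_{\le j})$. This is a martingale under $q$ with $Y_0=1$. Fix a power of two $r\in[\beta,1]$. Let $\phi(y)$ be $y-1$ clipped to $[-r,r]$, and let $\Psi(y)=\int_1^y\phi$. The function $\Psi$ is convex and nonnegative. Put
$$D_j=\phi(Y_j)-\mathbb E_q[\phi(Y_j)\mid x_{<j}].$$
Let $\tau$ be the first $j$ with $|D_1+\dots+D_j|\ge r$, or $N$ if there is none. Set $W=\sum_{j\le\tau}D_j$ and $\Gamma=\mathbb E_GW$. Since $|D_j|\le2r$, we have $|W|\le3r$.

*Upper bound on $\Gamma$.* The event $j\le\tau$ depends only on $x_{<j}$. So the function
$$g(x_{\le j})=\mathbf 1[j\le\tau]\,\frac{\phi(Y_j)+r}{2r}$$
has advantage $-\mathbb E_pW/(2r)$. After rounding, it is a test of size $|G|+\mathrm{poly}$, and rounding changes its advantage by at most $\beta$. Hence $|\mathbb E_pW|\le4r\beta$.

Every event $\{W>z\}$ has size $|G|+|q|+\mathrm{poly}$. Integrating over $z\in[-3r,3r]$ gives $\mathbb E_GW-\mathbb E_pW\le6r\delta$. Therefore $\Gamma\le6r(\delta+\beta)$.

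*Lower bounds on $\Gamma$.* By the martingale property,
$$\Gamma=\mathbb E_q[Y_NW]=\sum_j\mathbb E_q\big[\mathbf 1[j\le\tau]\,\mathrm{Cov}_q(Y_j,\phi(Y_j)\mid x_{<j})\big].$$
We have $(y-y')(\phi(y)-\phi(y'))\ge(\phi(y)-\phi(y'))^2$ for all $y,y'$. So each covariance is at least $\mathbb E_q[D_j^2\mid x_{<j}]$, and
$$\Gamma\ge\mathbb E_qW^2\ge r^2q(\tau<N).$$
The covariance also equals $\mathbb E_q[\phi(Y_j)(Y_j-Y_{j-1})\mid x_{<j}]$. By convexity, this is at least $\mathbb E_q[\Psi(Y_j)-\Psi(Y_{j-1})\mid x_{<j}]$. Telescoping gives
$$\Gamma\ge\mathbb E_q\Psi(Y_\tau)\ge\frac{r^2}2\,q(\tau=N,\ |Y_N-1|\ge r).$$

Together these bounds show that $q(|Y_N-1|\ge r)\le3\Gamma/r^2\le\alpha/(2r)$. Rounding down to a power of two gives the bound $\alpha/r$ for all $r\in[\beta,1]$, and that bound is trivial for $r<\beta$. Thus
$$\mathrm{TV}(q,G)=\mathbb E_q(1-Y_N)_+\le\int_0^1\min\{1,\alpha/r\}\,dr=\alpha\log(e/\alpha).\qquad∎$$

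## Appendix B. Proof of Theorem 5

We specify models by their conditional probabilities. Rounding to positive integer weights changes each conditional by $O(2^{-N})$, and changes all advantages below by $o(1)$. Unused positions are filled with independent uniform bits under every distribution.

**A hiding argument.** Consider a block of positions on which $q$ is uniform. Suppose that in the data the block is independent of the earlier tokens and uniform in a random set $H$ of fixed size at least $N^6t$, where $N\le t\le N^{O(1)}$. Suppose also that neither the law of the earlier tokens nor the weights of $q$ through this block depend on $H$. We claim that, with probability $1-o(1)$, the block contributes at most $1/N$ in absolute value to the advantage of every size-$t$ test.

Fix a test. Its contribution is the average over $u\in H$ of a function $F(u)\in[-N,N]$ that does not depend on $H$. This function has mean zero for uniform $u$, because $q$ is uniform on the block. Hoeffding's inequality for sampling without replacement [14] bounds the failure probability by $2\exp(-|H|/(2N^4))\le2\exp(-N^2t/2)$. There are $2^{O(t\log N)}$ tests, so a union bound proves the claim.

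**Part (a).** A document consists of a flag $a$, blocks $u_i\in\{0,1\}^{\ell_i}$ for $1\le i\le K$, and a final bit. Choose independent random sets $H_i^0$ and $H_i^1$ of blocks, of sizes $\lceil\rho2^{\ell_i}\rceil$ and $\lceil2^{\ell_i}/N\rceil$.

- Under $p$, the flag is $1$ with probability $\delta$. The blocks are independent and uniform in the sets $H_i^a$, and the final bit is $0$.
- Under $G$, the flag and the final bit are $0$, and the blocks are uniform.
- The model $q_k$ copies $p$ through block $k-1$ and is uniform on the remaining blocks. Its final bit is $\mathbf 1[u_k\notin H_k^a]$.

On documents with flag $0$, we have $p\le(1-\delta)\rho^{-K}G=CG$. So (2) holds for all events. The final bit of $q_k$ equals $1$ with probability $\delta+(1-\delta)(1-\rho)-o(1)$, which gives the stated advantage.

It remains to check that the models form a ladder. Choose an integer constant $\kappa\ge1$ such that, for large $N$, we have $M\le N^\kappa$ and lookup tables implement $q_k$ in size $N^\kappa2^{\ell_k}$. For $k\ge0$, set
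$$\ell_k=k(2\kappa+7)\lceil\log_2N\rceil,\qquad s_k=N^\kappa2^{\ell_k}.$$
Then $Ms_{k-1}\le2^{\ell_k}/N^7\le s_k$. On real prefixes, the conditionals of $q_k$ agree with those of $p$ outside the blocks $i\ge k$. The hiding argument applies to each of those blocks and each value of the flag, with $t=Ms_{k-1}$. So for some choice of the sets, all the relevant advantages are $o(1)$, which is below $\beta$.

**Part (b).** Assume $t\ge N$, and choose $\ell=O(\log N)$ with $2^{\ell-1}\ge N^6t$. A document is $(u_1,z_1,\dots,u_K,z_K)$, with blocks $u_i\in\{0,1\}^\ell$ and bits $z_i$. Let the $H_i$ be independent random sets, each containing half of the blocks.

Let $G$ be uniform. Under $p_1$, the blocks are independent and uniform in the sets $H_i$, and every $z_i$ is $1$. Put $p=(1-\delta)G+\delta p_1$. The model $q$ is uniform on the blocks and uses the true conditional of $p$ for each $z_i$. Lookup tables implement it in polynomial size.

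The positions $z_i$ contribute nothing to any advantage. The blocks contribute nothing under the component $G$. Under $p_1$ the hiding argument applies, because the weights through block $i$ depend only on $H_1,\dots,H_{i-1}$. So $q$ is $t$-stable for some choice of the sets.

Consider a prefix ending at $u_i$ in which all blocks lie in their sets and all earlier bits $z_j$ are $1$. The posterior probability of $p_1$ on this prefix is
$$\pi_i=\frac{\delta4^i/2}{1-\delta+\delta4^i/2}\ge\frac{\delta4^i}3 .$$
The model outputs $z_i=1$ there with probability $(1+\pi_i)/2$.

For $i<K$, let $E_i$ be the event that such a prefix occurs, $z_i=1$, and $u_{i+1}\notin H_{i+1}$. These events are disjoint, and $G(E_i)=4^{-i}/2$. Furthermore,
$$q(E_i)=G(E_i)\prod_{j\le i}(1+\pi_j)\ge G(E_i)+\frac\delta6 .$$
Their union $E$ has polynomial size and satisfies $q(E)-p(E)\ge(K-1)\delta/6-\delta$.

**Part (c).** By [13], the assumption gives a polynomial-time map $F:\{0,1\}^m\to\{0,1\}^{2m}$ whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits. Let $N=3m$, and let $p$ be the law of $(F(z),z)$ for uniform $z$.

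Let $q$ be a $2M$-stable model of polynomial size. Its restriction to the first $2m$ positions is $M$-stable, since a test can be extended by zero using at most $M$ more gates. Apply Theorem 4 to this restriction and the uniform generator. Here $\delta=o(1)$, so $\alpha\le\epsilon^2/256+o(1)$.

Using $\alpha\log(e/\alpha)\le2\sqrt\alpha$, the first $2m$ bits of $q$ are within $\epsilon/8+o(1)$ of uniform. They lie in the range of $F$ with probability at most $2^{-m}+\epsilon/8+o(1)$, which is below $\epsilon$ for large $m$. The distinguisher that checks whether a document has the form $(F(z),z)$ accepts $p$ always, and accepts $q$ with probability at most $\epsilon$. ∎
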